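# Voltage Regulation Without Equilibria in Multiport Interconnections of Buck and Boost Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for DC-DC converters are normally designed around an equilibrium. Morales, Cisneros, Ortega and Sanchez-Squella proposed asking only that the output voltage converge while the other variables stay bounded. We determine what this weaker objective can achieve in averaged models of lossy networks of buck stages, boost stages and lines, with a constant supply, constant load currents and nonnegative voltages.

With duty cycles in $[0,1]$, nothing is gained when one converter feeds a line network from which buck stages serve consuming loads. In contrast, a suitable cascade with three switches regulates a load whose power exceeds that of every equilibrium by any prescribed factor, for an open set of parameters.

Our main result holds for arbitrary rational duty limits. Let $p$ set-points of a multiport network with rational parameters vary in a cube, and fix the others. Up to scaling, the sets of regulable values that can occur are exactly the effectively closed sets. Each occurs in an exactly tuned network that has neither an equilibrium nor a periodic regime at these set-points. In particular, there is one fixed network for which no algorithm decides which set-points can be regulated.

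## 1 Introduction

Electric powertrains, backup supplies and DC microgrids connect sources, storage and loads through many buck and boost stages. The first question about such a system is which port voltages it can hold under a given load. The usual answer is the set of *assignable equilibria*. Passivity-based controllers start from a point of this set [2,3], and much work has gone into deciding when it is nonempty [4,5].

Morales et al. [1] studied a boost–buck converter attached to a supercapacitor and observed that it has no suitable equilibrium. They therefore asked for convergence of the output voltage and boundedness of the remaining signals. Their circuit has no supply, so it cannot meet this objective indefinitely with a consuming load (Remark 1). Their formulation nevertheless raises a basic question about networks that do have a supply. Which set-points can be regulated when the state need not settle, and what replaces the equilibrium equations as a test?

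We give three answers for lossy averaged models with constant supply and loads.

- The equilibrium test is exact for single-feeder networks with buck output stages, consuming loads and duty range $[0,1]$ (Proposition 1).
- For the same duty range, the test can underestimate the regulable power of a three-switch cascade by an arbitrary factor. This persists under parameter perturbations (Proposition 2).
- For general multiport networks, no algorithmic test exists. With rational data, the affine slices of the set of regulable set-points are exactly the *effectively closed* sets: those obtained by removing a list of open cubes generated by an algorithm (Proposition 3). This is the main result. It uses many outputs and exact parameter values.

That periodic operation can outperform steady operation is classical [6], and circulating AC power is used in modular multilevel DC converters [7]. What Proposition 2 adds is an unbounded gap with three switches and positive voltages.

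Stability is known to be undecidable for saturated systems [8] and, more recently, for homogeneous polynomial systems [9] and continuous-time switched linear systems [10]. Those results do not cover our problem, because our networks are exponentially contracting for every duty signal. To our knowledge, neither undecidability nor a characterization of the possible regulable sets was known for converter regulation. Our construction adapts Hooper's recursive restarts [11], the coding of stacks by real numbers [8,12], and the principle of the differential analyzer [13].

Section 2 states the problem and Section 3 treats the two basic topologies. Section 4 builds the networks needed for the main result, which is proved in Section 5. A numerical example and conclusions follow in Sections 6 and 7.

**Notation.** $|\cdot|$ is the Euclidean norm, and vector inequalities are componentwise. For a bounded signal, $\bar f=\langle f\rangle$ is the limit of $\frac1T\int_0^Tf\,dt$ along a sequence $T\to\infty$ for which the finitely many averages in use converge. The derivative of a bounded signal has zero mean.

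## 2 System Description, Modelling and Control Objective

A *network* has a supply bus with fixed voltage $v_0=E$, finitely many capacitive buses, and finitely many inductive branches. A branch $e$ from bus $a$ to bus $b$, and a capacitive bus $a$, obey

$$L_e\frac{di_e}{dt}=-R_ei_e+\mu_ev_a-\nu_ev_b,\tag{1a}$$

$$C_a\dot v_a=-G_av_a-I_a+\sum_{e\text{ into }a}\nu_ei_e-\sum_{e\text{ out of }a}\mu_ei_e.\tag{1b}$$

Here $(\mu_e,\nu_e)$ equals $(1,1)$ for a *line*, $(u_e,1)$ for a *buck stage* and $(1,u_e)$ for a *boost stage*.

**Assumption 1.** The constants $E,L_e,R_e,C_a,G_a$ are positive, and the load currents $I_a$ are constant.

**Assumption 2.** The duty cycles $u_e$ are measurable signals with values in $[u_m,u_M]$, where $0\le u_m<u_M\le1$.

With $x=\mathrm{col}(i,v)$, system (1) takes the port-Hamiltonian form

$$Q\dot x=[\mathcal J(u)-\mathcal R]x+g(u).$$

The matrices $Q$ and $\mathcal R$ are positive diagonal, $\mathcal J$ is skew-symmetric, and $\mathcal J$ and $g$ are affine in $u$.

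**Control Problem.** Given a nonempty set $\mathcal O$ of output buses and a set-point $v^\star>0$, achieve the following.

- **O1** $v_{\mathcal O}(t)\to v^\star$ as $t\to\infty$.
- **O2** All signals are bounded.
- **O3** $v(t)\ge0$ for all $t\ge0$.

We call $v^\star$ *regulable* if O1–O3 hold for some duty signal and some initial condition. This is necessary for any controller to succeed. A *regime* is a bounded solution on all of $\mathbb R$ with $v\ge0$ and $v_{\mathcal O}\equiv v^\star$. We call $v^\star$ *assignable* if it has a constant regime.

A set $K\subset[0,1]^p$ is *effectively closed* if an algorithm lists open cubes with rational centers and radii such that $K$ consists of the points of $[0,1]^p$ lying in none of them.

**Remark 1.** The circuit of [1] is a boost stage followed by a buck stage, with a supercapacitor in place of the supply. Its stored energy $H\ge0$ satisfies $\dot H\le-v_{\mathcal O}I_L$, where $I_L$ is the load current. Thus O1 is impossible for $I_L>0$, and [1, Proposition 1] cannot hold on an infinite horizon in that case. This is why we include a supply.

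**Lemma 1.**

(a) A set-point is regulable if and only if it has a regime.

(b) The duty signal of a regime achieves O1 and O2 from every initial condition, with exponential convergence. If the voltages of the regime are bounded away from zero, it also achieves O3 from an open set of initial conditions.

(c) Suppose the parameters and duty limits are rational, and $\theta\mapsto v^\star(\theta)>0$ is a rational affine map on $[0,1]^p$. Then $\{\theta: v^\star(\theta)\text{ is regulable}\}$ is effectively closed.

*Proof.* Put $\|x\|^2=x^\top Qx$ and $\lambda=\min_j\mathcal R_{jj}/Q_{jj}$. Take a positive rational $\gamma\ge\max_u|Q^{-1/2}g(u)|$. Then

$$\tfrac12\tfrac{d}{dt}\|x\|^2\le-\lambda\|x\|^2+\gamma\|x\|.$$

Hence all solutions are bounded in forward time. The ball $\mathbb B=\{\|x\|\le\gamma/\lambda\}$ is forward invariant and contains every regime. As in [14], two solutions with the same duty signal satisfy

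$$\|x(t)-x'(t)\|\le e^{-\lambda t}\|x(0)-x'(0)\|,$$

which gives (b).

Consider uniformly bounded solutions on intervals that exhaust $\mathbb R$. A subsequence converges locally uniformly, and its duty signals converge weak-$*$. The limit solves (1), because (1) is affine in $u$ and the duty range is convex. Applied to time shifts of a solution satisfying O1–O3, this yields a regime. The converse is immediate, which proves (a).

For (c), define

$$\Delta_T(\theta)=\inf\ \max_{0\le t\le T}\Big(|v_{\mathcal O}(t)-v^\star(\theta)|+|\min\{v(t),0\}|\Big),$$

with the infimum over solutions starting in $\mathbb B$. By the same compactness argument, a regime exists if and only if $\Delta_T(\theta)=0$ for all integers $T\ge1$.

The function $\Delta_T$ has a known Lipschitz constant, and it can be computed to any accuracy. Indeed, apply Euler's method with step $h$, replace $u$ by its mean on each step, and round these means and the initial state to a grid of mesh $h$. Since (1) is affine in $u$, the error is $O(h)$ with a computable constant, and only finitely many cases remain.

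We can therefore list all rational cubes on which some $\Delta_T$ is shown to be positive by its value at the center and its Lipschitz constant. These cubes cover exactly the non-regulable values of $\theta$. ∎

## 3 Two Basic Topologies

Throughout this section $[u_m,u_M]=[0,1]$.

### 3.1 A topology where equilibria suffice

A *single-feeder network* consists of:

- a set $\mathcal B$ of buses joined by lines in an arbitrary connected graph;
- one buck or boost stage, the feeder, from the supply to bus $1\in\mathcal B$;
- outputs outside $\mathcal B$, each attached only through one buck stage from a bus of $\mathcal B$.

The converter of [1], fed from a constant voltage, has this topology with $\mathcal B=\{1\}$.

**Proposition 1.** In a single-feeder network with all $I_a\ge0$, every regulable set-point is assignable.

*Proof.* Take a regime. The buck stage from bus $a$ to output $o$ carries the constant current $J_o=I_o+G_ov_o^\star>0$. If its resistance is $R_o$, then $u_ov_a=w_o:=v_o^\star+R_oJ_o$. Thus $v_a\ge w_o$, and the stage draws the current $w_oJ_o/v_a$.

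Let $P_a$ be the sum of $w_oJ_o$ over the outputs attached to $a$. Let $Y$ be the nodal conductance matrix of $\mathcal B$, including the $G_a$. Define

$$f_a(V)=(YV)_a+I_a+P_a/V_a,$$

omitting the last term if $P_a=0$. Averaging (1) and using Jensen's inequality gives $f_a(\bar v)\le0$ for $a\ne1$.

We next use a monotonicity argument familiar from the static theory [5]. The set

$$S=\{V\ge\bar v:\ V_1=\bar v_1,\ f_a(V)\le0\text{ for all }a\neq1\}$$

is nonempty and closed. The largest entry of any $V\in S$ is positive. It cannot occur at $a\ne1$, since that would give $f_a(V)\ge G_aV_a>0$. Hence $S$ is compact and $\bar v_1>0$.

Choose $V\in S$ maximizing $\sum_aV_a$. Raising $V_a$ does not increase $f_b$ for $b\ne a$, so $f_a(V)=0$ for all $a\ne1$. Thus $V$, with output duty cycles $w_o/V_a\le1$, is an equilibrium provided the feeder injects

$$J:=f_1(V)=\sum_a\big(G_aV_a+I_a+P_a/V_a\big)>0.$$

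Let $i,u,R$ refer to the feeder in the given regime. If it is a buck stage, then $\bar i\ge f_1(\bar v)\ge f_1(V)=J$. Therefore

$$0<V_1+RJ\le\bar v_1+R\bar i=\bar uE\le E,$$

and the constant duty cycle $(V_1+RJ)/E$ completes the equilibrium.

If it is a boost stage, consider the convex function $W(V)=V^\top YV+I^\top V+\sum_aP_a$. At our $V$ we have $W(V)=V_1J$, and

$$\partial_aW(V)=-I_a-2P_a/V_a\le0\qquad(a\ne1).$$

Since $\bar v\le V$ and $\bar v_1=V_1$, convexity gives $W(\bar v)\ge W(V)$. The averaged power balances of the network and of the feeder, with Jensen's inequality, now yield

$$0<V_1J\le W(\bar v)\le\langle uiv_1\rangle=E\bar i-R\langle i^2\rangle\le\bar i\,(E-R\bar i).$$

In particular $\bar i>0$. Also $E-R\bar i=\langle uv_1\rangle\le V_1$, so $J\le\bar i$. By continuity, some $\iota\ge\bar i$ satisfies $\iota(E-R\iota)=V_1J$. The current $\iota$ and duty cycle $J/\iota\le1$ complete the equilibrium. ∎

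### 3.2 A topology where they do not

We now place a buck stage and a chain of lines in front of the boost–buck converter.

**Proposition 2.** For every $\Lambda>0$ there is a cascade of a buck stage, finitely many lines, a boost stage and a buck stage, with a single load $I_L>0$ at its output, and a set-point $v^\star$ such that:

- $v^\star$ has a periodic regime with positive voltages and duty cycles in $(0,1)$;
- every equilibrium with nonnegative voltages, for any output voltage and load current, delivers a load power smaller than $v^\star I_L/\Lambda$.

Both properties persist under small changes of all parameters and of $v^\star$.

*Proof.* Let $\phi_k$ be $\cos^{2k}(t/2)$ divided by its mean, and put $\psi_k=(1+\phi_k)/2$. Differentiation shows that $\phi_k+\ddot\phi_k/k^2$ is a multiple of $\phi_{k-1}$. Comparing means gives

$$\psi_k+\ddot\psi_k/k^2=\psi_{k-1},\qquad\psi_k\ge\tfrac12,\qquad\psi_0=1.\tag{2}$$

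The functions $\phi_n$ have mean one and concentrate at $2\pi\mathbb Z$, so $\langle\psi_n^2\rangle\to\infty$. Fix $n\ge1$ with $\langle\psi_n^2\rangle>32\Lambda$.

Let branch $k$ go from bus $k-1$ to bus $k$. Branches $1$ and $n+2$ are buck stages, branch $n+1$ is a boost stage, and the others are lines. Take $E=2$, $L_{n+1}=\epsilon^{-n}$, $R_{n+1}=\epsilon^{-n-1}$, and

$$C_k=\epsilon^k,\quad G_k=\epsilon^{k+1},\quad L_k=\epsilon^{-k}/k^2,\quad R_k=\epsilon^{1-k}\qquad(1\le k\le n).$$

With $i_k=\epsilon^ky_k$, the first $n$ stages read

$$y_k=\dot v_k+\epsilon(v_k+y_{k+1}),\qquad v_{k-1}=v_k+\dot y_k/k^2+\epsilon y_k,\tag{3}$$

where $v_0$ is to be replaced by $2u_1$.

Prescribe $v_n=\psi_n$ and $y_{n+1}=\psi_n/2$. Then (3) determines all upstream variables as trigonometric polynomials whose coefficients are polynomial in $\epsilon$. By (2), $v_k\to\psi_k$ and $u_1\to1/2$ uniformly as $\epsilon\to0$. The boost stage requires

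$$u_{n+1}v_{n+1}=w:=(\psi_n-\epsilon\dot\psi_n)/2.$$

Fix $\epsilon$ so small that $v_1,\dots,v_n$ and $w$ are positive and $0<u_1<1$. The mean power leaving the boost stage is

$$W:=\langle wi_{n+1}\rangle=\epsilon^{n+1}\langle\psi_n^2\rangle/4.$$

Take $v^\star=1$, $I_L=G_{n+2}=W/8$, $R_{n+2}=4/W$ and $L_{n+2}=C_{n+2}=1$. The last stage then requires $i_{n+2}=W/4$ and $u_{n+2}v_{n+1}=2$. The only remaining equation is

$$\tfrac12C_{n+1}\tfrac d{dt}v_{n+1}^2=-G_{n+1}v_{n+1}^2+wi_{n+1}-W/2,\tag{4}$$

which is linear in $v_{n+1}^2$. Choose $V>\max\{2,\max w\}$ and $G_{n+1}=W/(2V^2)$. The periodic solution of (4) tends uniformly to $V^2$ as $C_{n+1}\to\infty$. For large $C_{n+1}$ both remaining duty cycles lie in $(0,1)$, and we have a regime with

$$v^\star I_L=W/8>\Lambda\epsilon^{n+1}.$$

At an equilibrium, the load power is at most $v_ni_{n+1}-R_{n+1}i_{n+1}^2$. If this is positive and $v\ge0$, then $i_1,\dots,i_{n+1}$ are positive, and hence $v_n\le E$. The load power is therefore at most $E^2/(4R_{n+1})=\epsilon^{n+1}$.

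Finally, keep $v_n$ and $i_{n+1}$ as prescribed and perturb the parameters and $v^\star$. The other signals are determined in the same way and vary continuously. All the required inequalities are strict, so they persist. ∎

## 4 Network Design

Fix an effectively closed set $K\subset[0,1]^p$. We encode it first in a recursion, then in polynomial constraints on signals, and finally in a network.

### 4.1 A piecewise affine recursion

For $\Gamma\subset[0,1]^p\times[0,1]^d\times[0,1]^d$, a *$\theta$-orbit* is a sequence $(z_n)_{n\in\mathbb Z}$ with $(\theta,z_n,z_{n+1})\in\Gamma$ for all $n$.

**Lemma 2.** There is a finite union $\Gamma$ of rational polytopes that has a $\theta$-orbit if and only if $\theta\in K$. None of its orbits is periodic.

The difficulty is that no initial state can be imposed on an orbit. Following Hooper's idea [11], we use a machine that restarts its computation recursively, whatever its memory contains.

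*Proof.* **Step 1: a program that tests $\theta$.** For a binary word $\omega$, let $[\omega]\subset[0,1]$ be the closed interval of numbers with a binary expansion beginning with $\omega$. Consider the test

$$\max_{1\le j\le p}|\theta_j-r_j|\ge r_0.\tag{5}$$

Call $(\omega_0,\dots,\omega_p)$ *safe* if the box $[\omega_1]\times\dots\times[\omega_p]$, enlarged on every side by $\max[\omega_0]$, lies in one of the cubes listed for $K$. Safe tuples can be enumerated by an algorithm.

If $\theta\in K$, then (5) holds whenever $r_j\in[\omega_j]$ for a safe tuple. If $\theta\notin K$, some safe tuple makes (5) fail for all such $r$. To see this, take $k$ large, let $[\omega_0]=[2^{-k},2^{1-k}]$, and let $[\omega_j]\ni\theta_j$ have length $2^{-k-1}$.

Machines with several stacks simulate Turing machines. Hence there is a deterministic stack program $\mathsf P$ with the following properties.

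- It starts with a marker $\#$ on top of each of its stacks, never removes these markers, and never halts.
- Each step, chosen from its state and the top symbols, pushes or pops at most one bit, or executes (5).
- It executes (5) only when the words above the markers on stacks $0,\dots,p$, read from the top, form a safe tuple. Every safe tuple is eventually tested.

The numbers $r_0,\dots,r_p\in[0,1]$ are registers. Pushing a bit $b$ on stack $j$ replaces $r_j$ by $(r_j+b)/2$, and popping it reverses this. Whatever the initial register value, $r_j\in[\omega]$ when the word above the marker is $\omega$.

**Step 2: recursive restarts.** Add two stacks for tokens, and define the following procedure.

CALL$(A,B)$:

1. Push $\#$ on $B$ and on each stack of $\mathsf P$. Put $\mathsf P$ in its initial state.
2. While the top of $A$ is a token: pop it, perform one step of $\mathsf P$, run CALL$(B,A)$, and push a token on $B$.
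3. While the top of $B$ is a token: pop it, pop one bit from each stack of $\mathsf P$ whose top is a bit, run CALL$(B,A)$, and push a token on $A$.
4. Pop $\#$ from $B$ and from each stack of $\mathsf P$, and return.

At each call, the calling line and the state of $\mathsf P$ are saved on a further stack, from which they are restored on return. The roles of the two token stacks are exchanged at each call and return. This defines a machine with finitely many control states.

A configuration consists of any control state, any infinite stack contents and any register values in $[0,1]$. The machine *blocks* if (5) fails, a register would leave $[0,1]$, or an instruction cannot be executed.

The *budget* of a call is the number, possibly infinite, of consecutive tokens on top of $A$ at entry. A call with finite budget $n$ makes nested calls with budgets $0,\dots,n-1$ and then $n-1,\dots,0$. By induction on $n$, unless a test fails, it performs the first $n$ steps of $\mathsf P$ and returns with all stacks and registers restored. A call with infinite budget makes nested calls with budgets $0,1,2,\dots$, unless a test fails.

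**Step 3: every infinite run makes calls with arbitrarily large finite budgets.** Suppose not. By Step 2, all calls made during the run then have budgets at most some finite $M$. Each returns without changing the memory.

Consider the activation of the procedure in progress at the start of the run. In line 2, its successive nested budgets increase, so that loop ends. In line 3 they are finite and decrease, so that loop ends too. The activation therefore returns to a parent, to which the same reasoning applies. This produces an infinite chain of returning activations.

Let $n_k$ be the number of tokens on top of the stack $A$ of the $k$th activation when it returns. That stack is the stack $B$ of its parent. If $n_k\ge1$, the parent makes a call in line 3 with budget at least $n_k-1$. Hence $n_k\le M+1$.

On resuming, the parent pushes one additional token. By the time it returns, this token and the $n_k$ others are all on top of its stack $A$. Hence $n_{k+1}\ge n_k+1$ for every $k$, a contradiction.

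It follows that every infinite run tests every safe tuple, so no infinite run exists for $\theta\notin K$. For $\theta\in K$, a call with infinite budget runs forever. No infinite run is periodic, since infinitely many different budgets occur.

**Step 4: real coordinates.** For each stack symbol $\sigma$, choose an increasing rational affine map $\varphi_\sigma$ of $[0,1]$ into itself, with pairwise disjoint images. Decode $y\in[0,1]$ as follows. If $y=\varphi_\sigma(y')$, it represents $\sigma$ followed by the word represented by $y'$. If it lies in no image, it represents $\#\#\cdots$.

Pushing, popping and reading $\sigma$ are expressed by

$$y'=\varphi_\sigma(y),\qquad y=\varphi_\sigma(y'),\qquad y\in\varphi_\sigma([0,1]).$$

Let $z$ collect the stack codes, the registers and a rational label for the control state. Test (5) is a union of closed half-spaces. The transitions therefore form a finite union $\Gamma$ of rational polytopes.

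Every $\theta$-orbit decodes to an infinite run, and a periodic orbit would decode to a periodic run. Conversely, coding $\sigma_1\sigma_2\cdots$ by $\lim_k\varphi_{\sigma_1}\circ\dots\circ\varphi_{\sigma_k}(0)$ turns an infinite run into a one-sided orbit. Since $\Gamma$ is compact, a limit of its shifts is a $\theta$-orbit. ∎

### 4.2 Polynomial constraints in continuous time

Write $\Gamma=\bigcup_k\Gamma_k$, where $\Gamma_k$ is defined by rational affine inequalities $\ell_{kj}\ge0$. For scalar signals $c,s,\rho_k$ and signals $z,w$ in $\mathbb R^d$, impose

$$\dot c=-s,\qquad\dot s=c,\qquad c^2+s^2=1,\tag{6a}$$

$$s|\dot w|^2\le0,\qquad s|\dot z|^2\ge0,\qquad(2c+1)|z-w|^2\ge0,\tag{6b}$$

$$\sum_k\rho_k\ge2c-1,\qquad\rho_k\,\ell_{kj}(\theta,z,w)\ge0\quad\text{for all }k,j.\tag{6c}$$

**Lemma 3.** If (6) has a $C^1$ solution on $\mathbb R$, then $\theta\in K$, and the solution is neither constant nor periodic. For each $\theta\in K$ there is a smooth solution whose derivatives of each order, including order zero, are bounded independently of $t$ and $\theta$.

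*Proof.* After a time shift, $(c,s)=(\cos t,\sin t)$. Put $t_n=2\pi n$. By (6b), $w$ is constant on $[t_n,t_n+\pi]$, $z$ is constant on $[t_n+\pi,t_{n+1}]$, and they agree at $t_n+\pi$. Hence $w(t_n)=z(t_{n+1})$.

By (6c), some $\rho_k(t_n)$ is positive, so $(\theta,z(t_n),z(t_{n+1}))\in\Gamma_k$. Thus $(z(t_n))$ is a $\theta$-orbit, and $\theta\in K$. Any period of the solution would be a multiple of $2\pi$ and would make this orbit periodic.

Conversely, take a $\theta$-orbit with $(\theta,z_n,z_{n+1})\in\Gamma_{k_n}$, and let $(c,s)=(\cos t,\sin t)$. Using a fixed smooth transition profile, move $z$ from $z_n$ to $z_{n+1}$ during $t_n+[\pi/2,2\pi/3]$. Move $w$ from $z_{n+1}$ to $z_{n+2}$ during $t_n+[4\pi/3,3\pi/2]$. Keep both constant at other times.

Let $\chi\ge0$ be smooth, equal to one on $[-\pi/3,\pi/3]$ and supported in $[-\pi/2,\pi/2]$. Put

$$\rho_k(t)=\sum_{n:\,k_n=k}\chi(t-t_n).$$

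We have $z=w$ whenever $c<-1/2$, and $(z,w)=(z_n,z_{n+1})$ whenever $|t-t_n|\le\pi/2$. Hence (6) holds. The bounds are uniform because $z_n\in[0,1]^d$. ∎

### 4.3 A realization with buck stages and lines

The next lemma shows that regulating voltages can impose arbitrary polynomial dynamics on the rest of a network.

**Lemma 4.** Fix rational duty limits. Let $\mathcal S$ be a finite system of polynomial equations and non-strict inequalities, with rational coefficients, in $\theta\in[0,1]^p$, $\xi(t)$ and $\dot\xi(t)$. Let $\mathcal X$ be a family of smooth solutions $(\theta,\xi)$ on $\mathbb R$ whose derivatives of each order, including order zero, are uniformly bounded.

There are a network of buck stages and lines with rational parameters and nonnegative loads, a rational $\varepsilon>0$, and set-points $v^\star(\theta)$ such that:

(a) $p$ entries of $v^\star(\theta)$ are $1+\varepsilon\theta_1,\dots,1+\varepsilon\theta_p$, and the others are rational constants;

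(b) in every regime for $v^\star(\theta)$, designated bus voltages equal $1+\varepsilon\xi_j$ for a $C^1$ solution $\xi$ of $\mathcal S$;

(c) every member of $\mathcal X$ arises in this way from a regime whose voltages are bounded away from zero.

*Proof.* Introduce auxiliary signals until $\mathcal S$ consists of relations of five types:

$$\alpha=\theta_j,\qquad\sum_jg_j\alpha_j=b\ \ (g_j>0),\qquad\alpha\ge0,\qquad\beta=\dot\alpha,\qquad\beta=\alpha^2.$$

This is possible because $\alpha+\alpha'=0$ provides negatives, and products are linear combinations of squares.

Put $u_c=(u_m+u_M)/2$ and $E=1/u_c>1$. Unspecified inductances, resistances, capacitances and conductances equal one. Each signal $\alpha$ is given an unloaded *signal bus*, whose voltage we write as $1+\varepsilon\alpha$. This bus is fed from the supply by its own buck stage, with $L=R=\delta$. The rationals $\varepsilon\le1$ and $\delta$ are chosen at the end.

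Let $F_\tau\alpha$ be the unique bounded solution on $\mathbb R$ of $y+\tau\dot y=\alpha$. Consider a line with $R=1/g$ and $L=\tau/g$ from the bus of $\alpha$ to an output with set-point $V$. In a regime it carries the current

$$g(1-V)+\varepsilon gF_\tau\alpha.\tag{7}$$

Unless stated otherwise, $g=\tau=1$. At each new output below, the load is chosen to cancel the constant terms in (7) and the current through the shunt conductance.

*Parameters.* To impose $\alpha=\theta_j$, declare the bus of $\alpha$ an output with set-point $1+\varepsilon\theta_j$.

*Affine relations.* Join the buses of the $\alpha_j$ to a new output with set-point $1$, using lines of conductance $g_j$. Add $\varepsilon b$ to its load. Equation (1b) at this output reads $F_1\sum_jg_j\alpha_j=b$, which is equivalent to $\sum_jg_j\alpha_j=b$.

*Inequalities.* Join the bus of $\alpha$ through a buck stage to a new output with set-point $u_M$. Equation (1b) forces zero current, and (1a) becomes $u(1+\varepsilon\alpha)=u_M$. This implies $\alpha\ge0$. Conversely, it can be met when $\alpha\ge0$ and $\varepsilon\alpha$ is small.

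*Derivatives.* Use affine relations to create the signals $\alpha+\beta$ and $-\alpha-2\beta$. Join their buses to a new output with set-point $1$, by lines with $\tau=1$ and $\tau=2$ respectively. Equation (1b) says that one bounded signal $y$ satisfies

$$y+\dot y=\alpha+\beta,\qquad y+2\dot y=\alpha+2\beta.$$

This is equivalent to $y=\alpha$ and $\dot\alpha=\beta$.

*Squares.* Use affine relations and derivatives to create

$$\zeta=u_c\alpha+\varepsilon\big(\beta+\tfrac12\dot\beta\big),\qquad\zeta+\dot\zeta,\qquad-(\alpha+\dot\alpha).$$

Add outputs $o$ and $o'$ with set-points $1$ and $u_c$, and a buck stage from $o$ to $o'$ with current $i$ and duty cycle $u$. Use lines to join the bus of $\zeta+\dot\zeta$ to $o$, and the bus of $-(\alpha+\dot\alpha)$ to $o'$. The equations at $o'$, in the buck stage and at $o$ are

$$i=\varepsilon\alpha,\qquad u=u_c+\varepsilon(\alpha+\dot\alpha),\qquad\varepsilon\zeta=ui.$$

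Eliminating $i$ and $u$ gives $q+\dot q/2=0$ for $q=\beta-\alpha^2$. Since $q$ is bounded on $\mathbb R$, this is equivalent to $\beta=\alpha^2$.

This proves (a) and (b).

For (c), take a member of $\mathcal X$. Every auxiliary signal is a fixed polynomial in $\theta$, $\varepsilon$, $\xi$ and derivatives of $\xi$. All signals and their first two derivatives are therefore bounded, uniformly over $\mathcal X$ and $\varepsilon\le1$. Choose $\varepsilon$ so small that every signal $\alpha$ satisfies

$$\varepsilon|\alpha|\le\frac{u_M-u_m}{4},\qquad\frac{u_M}{1+\varepsilon|\alpha|}\ge u_m.$$

The currents and duty cycles given above are then admissible and satisfy the equations of all the added branches and outputs. All voltages are bounded away from zero.

At a signal bus with voltage $v$, equation (1b) determines the current $i$ of the feeding stage. Both $i$ and $di/dt$ are bounded independently of $\delta$. Equation (1a) requires

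$$u=u_c\big[v+\delta(i+di/dt)\big].$$

For small $\delta$ this lies in $[u_m,u_M]$, uniformly over $\mathcal X$. We have obtained a regime.

It remains to make the loads nonnegative. Join the supply to each added output by a line of large rational conductance $g$. The set-point of that output satisfies $V\le1<E$, so in every regime the line carries the constant current $g(E-V)>0$. Adding this current to the load makes the load positive and leaves the other equations unchanged. ∎

## 5 Regulable Set-Points of the Overall System

Lemmata 1–4 combine to give the main result.

**Proposition 3.** Fix rational duty limits $0\le u_m<u_M\le1$ and a set $K\subset[0,1]^p$. The following statements are equivalent.

(i) $K$ is effectively closed.

(ii) There are a network with rational parameters and a rational affine map $\theta\mapsto v^\star(\theta)>0$ such that

$$K=\{\theta\in[0,1]^p:\ v^\star(\theta)\text{ is regulable}\}.$$

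When they hold, the network can be chosen with these properties.

- **P1** It contains only buck stages and lines, and all its loads are nonnegative.
- **P2** Exactly $p$ set-points vary, and they equal $1+\varepsilon\theta_j$ for a rational $\varepsilon>0$.
- **P3** For each $\theta\in K$, one duty signal achieves O1 and O2 from all initial conditions, with exponential convergence. It achieves O3 from an open set of initial conditions.
- **P4** For no $\theta\in[0,1]^p$ is $v^\star(\theta)$ assignable, and for none does it have a periodic regime.

*Proof.* Lemma 1(c) shows that (ii) implies (i).

Assume (i). Apply Lemma 4 to system (6), with $\mathcal X$ the family of smooth solutions from Lemma 3. This gives P1 and P2. A regime for $v^\star(\theta)$ yields a $C^1$ solution of (6). By Lemma 3, $\theta\in K$ and the regime is neither constant nor periodic, which proves P4.

Conversely, each $\theta\in K$ has a regime with voltages bounded away from zero, by Lemma 4(c). Parts (a) and (b) of Lemma 1 give (ii) and P3. ∎

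**Corollary 1.** For any rational duty limits, each of the following occurs in some fixed network with rational parameters, when one set-point varies over an interval and the others are fixed.

(a) No algorithm decides whether a given rational value of the set-point is regulable.

(b) The largest regulable value is not a computable number.

(c) The regulable values form a Cantor set.

*Proof.* Take $p=1$, and let $\mathcal H\subset\{1,2,\dots\}$ be the halting set. For (a), remove from $[0,1]$ the open interval with center $2^{-n}$ and radius $2^{-n-2}$ for each $n\in\mathcal H$. Then $2^{-n}\in K$ exactly when $n\notin\mathcal H$. For (b), take $K=[0,\,1-\sum_{n\in\mathcal H}4^{-n}]$. For (c), take the middle-thirds set. All three sets are effectively closed. ∎

**Remark 2.** The assignable set-points form a semialgebraic set, so assignability is decidable. By Corollary 1, no computable finite system of algebraic conditions or matrix inequalities characterizes regulability in general.

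**Remark 3.** Replacing O1 by practical regulation with arbitrarily small error, as requested in [1] for the intermediate voltage, does not change the regulable set. The compactness argument of Lemma 1 turns solutions with ultimate errors tending to zero into a regime. Proposition 3 makes no claim about a fixed positive tolerance or about uncertain components.

## 6 Numerical Example

The construction of Proposition 2 gives a gap even with $n=1$, that is, for a boost–buck converter preceded by a buck stage. Take $E=100$ V, $v^\star=100$ V, $I_L=14$ A and the following parameters.

| Stage $k$ | $L_k$ | $R_k$ | $C_k$ | $G_k$ |
|---|---|---|---|---|
| 1 (buck) | 0.1 mH | 1 mΩ | 10 mF | 0.1 mS |
| 2 (boost) | 0.2 mH | 2 Ω | 10 mF | 5 mS |
| 3 (buck) | 1 mH | 0.1 Ω | 1 mF | 0.1 mS |

No equilibrium with nonnegative voltages delivers more than $E^2/(4R_2)=1250$ W, whereas the load takes $1400$ W.

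With $\vartheta=1000\,t$, prescribe $v_1=95+80\cos\vartheta$ and $i_2=v_1/4$, in SI units. Substitution in (1) gives

$$100\,u_1\approx95.02+0.02\cos\vartheta-2.80\sin\vartheta,\qquad u_2v_2=47.5+40\cos\vartheta+4\sin\vartheta.$$

The boost stage delivers a mean power of $1528.1$ W, and the last stage draws $1420.6$ W. The periodic solution of the power balance at bus 2 satisfies $145<v_2<149$. Therefore

$$u_1\in[0.92,0.98],\qquad u_2\in[0.04,0.61],\qquad u_3\in[0.68,0.70].$$

By Lemma 1, these duty signals drive the output to $100$ V from every initial condition. The price is a circulating current of amplitude about $800$ A in the first stage, so the example shows feasibility rather than efficiency.

## 7 Concluding Remarks and Future Research

The objective proposed in [1] is a different problem from equilibrium assignment. With the full duty range, the two agree for single-feeder networks with consuming loads, but can differ by an arbitrary power factor in a three-switch cascade. In general multiport networks, a slice of the regulable set can be any effectively closed set, although every branch and bus is lossy and the dynamics are contracting.

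Two questions remain open. Proposition 3 uses many regulated outputs, and we do not know whether regulability is decidable for a single output. We also do not know the full list of topologies for which, as in Proposition 1, regulation implies the existence of an equilibrium.

## References

[1] F. Morales, R. Cisneros, R. Ortega and A. Sanchez-Squella. Nonlinear voltage regulation of an auxiliary energy storage of a multiport interconnection. arXiv:2403.19901, 2024.

[2] M. Hernandez-Gomez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar. Adaptive PI stabilization of switched power converters. *IEEE Trans. Control Systems Technology*, 18, 2010.

[3] D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh. PID passivity-based droop control of power converters: large-signal stability, robustness and performance. arXiv:2101.05047, 2021.

[4] N. Barabanov, R. Ortega, R. Griñó and B. Polyak. On existence and stability of equilibria of linear time-invariant systems with constant power loads. *IEEE Trans. Circuits and Systems I*, 63, 2016.

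[5] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer and A. Pyrkin. A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads. *IEEE Trans. Automatic Control*, 65, 2020.

[6] S. Bittanti, G. Fronza and G. Guardabassi. Periodic control: a frequency domain approach. *IEEE Trans. Automatic Control*, 18, 1973.

[7] J. A. Ferreira. The multilevel modular DC converter. *IEEE Trans. Power Electronics*, 28, 2013.

[8] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Computer and System Sciences*, 62, 2001.

[9] I. O. Shevchenko, J. Liu and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

[10] Uniform stability of continuous-time switched linear systems is undecidable. Preprint, arXiv:2612.44214.

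[11] P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic*, 31, 1966.

[12] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

[13] C. E. Shannon. Mathematical theory of the differential analyzer. *J. Mathematics and Physics*, 20, 1941.

[14] S. R. Sanders and G. C. Verghese. Lyapunov-based control for switched power converters. *IEEE Trans. Power Electronics*, 7, 1992.
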